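# Entropic Causal Inference: Identifying Large Graphs under High-Entropy Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic causal inference explains categorical data by the causal model that uses the least randomness. For random mechanisms on variables with $n$ states, Compton, Greenewald, Katz and Kocaoglu showed that a graph of constant size is identifiable when every noise variable has entropy $o(\log\log n)$ and has $\Omega(n)$ states of non-negligible mass. We prove identifiability for noise entropy up to $\log n-O(\log\log n)$, with noise spread over only $\sqrt n\,\mathrm{polylog}(n)$ states. At entropy $(1-\varepsilon)\log n$, the graph may have $\exp(n^{\Omega(1)})$ nodes and degree $n^{\Omega(1)}$. For graphs with $n^{\Omega(1)}$ nodes, we also show that every model generating the data with minimum total entropy contains the true graph. Our criterion compares the minimum entropy coupling with the conditional entropy. A new criterion is needed, since the earlier pairwise oracle can fail at entropy $O(\log\log n)$. The $\sqrt n$ support requirement is optimal up to logarithmic factors, for any method.

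## 1 Introduction

Predicting the effect of an intervention requires knowing which variables cause which. Conditional independences reveal the causal graph only up to Markov equivalence. Most assumptions that go further, such as linearity or additive noise, have no natural meaning when the states of a variable are just labels.

Entropic causal inference (Kocaoglu et al., 2017) is designed for such data. It prefers the explanation whose unobserved noise has small entropy. Its guarantees concern variables with $n$ states and hold for most structural functions.

To our knowledge, the strongest guarantee for graphs is that of Compton et al. (2022). It assumes that there are $O(1)$ nodes, that each noise has entropy $o(\log\log n)$, and that each noise has $\Omega(n)$ states of probability $\Omega(1/(n\log n))$. A pairwise entropic test then orients each source against its descendants, and the graph can be learned. In their experiments, minimizing the total entropy succeeds until the noise entropy is close to $\log n$. They leave open when this minimization recovers the true model.

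Our contributions are the following.

1. We identify the graph for noise entropy up to $\log n-O(\log\log n)$, with a support requirement of $\sqrt n\,\mathrm{polylog}(n)$ states (Theorem 5.2).
2. Under the same conditions, we prove that the true graph is the unique edge-minimal minimizer of total entropy (Corollary 5.3).
3. For entropy up to $(1-\varepsilon)\log n$, we identify graphs with $\exp(n^{\Omega(1)})$ nodes, with failure probability $\exp(-n^{\Omega(1)})$ (Theorem 5.5).
4. We show that the pairwise test can fail at entropy $7\log\log n$, and that no method works in general with $\sqrt n/2$ noise states (Section 6).

## 2 Related Work

Kocaoglu et al. (2017) reduced the search for minimum-entropy noise to the minimum entropy coupling problem. Compton et al. (2020) proved identifiability of a pair for constant noise entropy, and Compton et al. (2022) extended this to graphs. We use their random-function model, their balls-and-bins view of it, and their device of selecting many balls of comparable mass. Their proofs find one reverse conditional of large entropy. Ours measures how much the conditionals differ from each other.

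The closest idea to our criterion is the uniform channel model of Figueiredo and Oliveira (2023), in which the conditionals of the effect are permutations of one another. This is the case in which the excess defined below is zero, and they suggest closeness to such a channel as a score for graphs. Learning a graph by removing sinks is also an established idea, used by Mooij et al. (2009) for additive noise and by Feigenbaum et al. (2024) with conditional entropies.

The link between couplings and majorization is developed by Cicalese et al. (2019) and Li (2021). Our concentration bound comes from the permanent inequality of Carlen, Lieb and Loss (2006). See Eberhard (2016) for a similar use of that inequality for permutation statistics.

## 3 Background and Notation

**Causal graphs.** A structural causal model (SCM) on a DAG $G$ with node set $V$ sets $X_v=f_v(\mathrm{Pa}_v,E_v)$. Here $X_v\in[n]$, the noises $E_v\in[m]$ are independent, and $m$ is arbitrary. The functions $f_v$ are drawn independently and uniformly. As in Compton et al. (2022), the learner knows the resulting joint distribution $P$ and can evaluate minimum entropy couplings. We write $\Pr$ and $\mathbb E$ for the draw of the functions. We condition only on values of positive probability.

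A set $A\subseteq V$ is *ancestral* if it contains the parents of its members. A node $v\in A$ is a *sink of $A$* if it has no child in $A$. We write $A-v$ for $A\setminus\{v\}$. If $v$ is a sink of an ancestral set $A$, the law of $X_v$ given $X_{A-v}$ is its law given $\mathrm{Pa}_v$.

**Entropic causality.** A *seed* for a family of distributions is a random variable $W$ such that each member is the law of a function of $W$. The quantity $\mathrm{MEC}(X|Z)$ is the least entropy of a seed for the conditionals $P(X|Z=z)$. Equivalently, it is the least entropy of a noise that is independent of $Z$ and generates $X$ from $Z$. The *MEC oracle* of Compton et al. (2022) orients $X\to Y$ when $\mathrm{MEC}(Y|X)<\mathrm{MEC}(X|Y)$.

**Definition 3.1 (Excess).** $\mathrm{Ex}(X|Z)=\mathrm{MEC}(X|Z)-H(X|Z)\ge 0$.

**Definition 3.2 (Spread).** A distribution is *$(k,\delta)$-spread* if every set of at most $k$ states has probability at most $1-\delta$.

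**Conventions.** Logarithms are in base 2. Throughout, $n$ exceeds an absolute constant and $\Lambda$ is an integer with
$$\log^2 n\le\Lambda\le n^{1/120}.$$
Implied constants in the proofs are absolute, and exponents are not optimized. For a nonnegative vector $u$, let $|u|$ be its sum and $\mathrm{Top}_j(u)$ the sum of its $j$ largest entries. Its *ambiguity* is $\mathrm{amb}(u)=1-\mathrm{Top}_1(u)/|u|$. We apply this notation to random variables through their laws.

## 4 The Excess of Cause-Effect Pairs

**Definition 4.1.** A noise law $q$ is *admissible* if $H(q)\le\log n-120\log\Lambda$ and $q$ is $(\Lambda^4\sqrt n,\,1/\Lambda)$-spread.

We first show that a random mechanism has excess at most about $n^{-1/2}$, whatever its noise law. For a function $f(a,e)$ and a noise $E\sim q$, the *row* $Q_a$ is the law of $f(a,E)$.

**Lemma 4.2 (Forward direction).** Let $q$ be arbitrary, and let $f$ be uniformly random with at most $n^\Lambda$ rows. There are i.i.d. variables $\kappa_a\ge0$, each determined by $f(a,\cdot)$, with $\mathbb E\kappa_a\le n^{-1/2}$ and the following property. With probability at least $1-e^{-\Lambda^2}$, the rows have a seed $W$ such that
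$$H(W)-H(Q_a)\le \Lambda^4/\sqrt n+\Lambda^2\kappa_a\quad\text{for all }a.$$

For the reverse direction, let $Y=f(X,E)$, where $X\sim p$ and $E\sim q$ are independent and $f$ is uniformly random. The pair $(x,e)$ is a *ball* of mass $p_xq_e$, thrown into the bin $f(x,e)$. The *column* of bin $y$ is the vector $M_y(x)=P(X=x,Y=y)$. Call a noise state $e$ *large* if $q_e\ge\Lambda^{119}/n$.

**Lemma 4.3 (Reverse conditionals fluctuate).** Suppose that the balls $(x,e)$ with $e$ large and $p_xq_e\le\Lambda^{-6}$ have total mass at least $\Lambda^{-2}$. With probability at least $1-e^{-\Lambda^2}$, one of the following holds.

- (a) The columns of ambiguity at most $\Lambda^{-4}$ have total mass at least $\Lambda^{-4}$.
- (b) There is a $j$ such that, for every $t\in[0,1]$, at least $n\Lambda^{-17}$ columns satisfy
$$\big|\mathrm{Top}_j(M_y)-t|M_y|\big|\ge\Lambda^{44}n^{-3/2}.$$

**Lemma 4.4 (Ambiguity survives).** Let $q$ be admissible, let $\mathrm{amb}(p)=r>0$, and put $\eta=1/(2\Lambda)$. With probability at least $1-e^{-\Lambda^3}$, some nonzero column has ambiguity at least $\min\{(1-\eta)r,\,2\Lambda^{-3}\}$.

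**Proof overview.** For Lemma 4.2, we set aside the heaviest noise states and sort each row. The sorted rows then share all but about $n^{-1/2}$ of their mass, and the shared part serves as a seed.

For Lemma 4.3, we take many balls of comparable mass. If a typical bin receives almost none of them, each one dominates its column, which gives (a). Otherwise, we fix the heavier half and resample the lighter half. This changes the sum of a column but barely changes its $j$ largest entries, which gives (b).

For Lemma 4.4, we find a bin in which two groups of states have comparable weight and the most likely state gains almost nothing. Such a bin is a birthday collision, which is why about $\sqrt n$ noise states suffice. Full proofs are in Appendices B–D.

## 5 Learning Graphs via the Excess

**Assumption 5.1.** Every noise law is admissible, and every node has at most $\Lambda$ parents and at most $\Lambda$ children.

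The choice $\Lambda=\lceil\log^2n\rceil$ allows entropy $\log n-O(\log\log n)$. The choice $\Lambda=\lfloor n^{\varepsilon/120}\rfloor$, for fixed $\varepsilon\in(0,1)$, allows entropy $(1-\varepsilon)\log n$. For large $n$, the assumption of Compton et al. (2022) implies Assumption 5.1 with either choice. Indeed, under their support condition any $o(n)$ states miss $\Omega(1/\log n)$ of the mass.

For $v\in A$, let $B(v,A)$ be the set of $w\in A-v$ such that $X_v$ and $X_w$ are dependent given $X_{A-v-w}$. Our main result is that the excess separates sinks from non-sinks in all ancestral sets at once.

**Theorem 5.2.** Let Assumption 5.1 hold with $|V|\le\Lambda$. With probability at least $1-\Lambda^{-20}$, all of the following hold.

1. $\sum_v\mathrm{Ex}(X_v|\mathrm{Pa}_v)\le\Lambda^{25}/\sqrt n$.
2. For every ancestral set $A$ and non-sink $v$ of $A$, we have $\mathrm{Ex}(X_v|X_{A-v})\ge\Lambda^{26}/\sqrt n$.
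3. For every ancestral set $A$ and sink $v$ of $A$, the set $B(v,A)$ is the parent set of $v$.

**Proof overview.** Part 1 follows from Lemma 4.2. For part 2, we apply Lemma 4.4 to the children of $v$ one at a time. This gives a value of $X_{A-v}$ at which $X_v$ is still ambiguous, so no seed is close to a point mass. We then condition on the other nodes that precede the last child of $v$, which leaves a cause-effect pair. By Lemma 4.3, many conditionals are either close to point masses or differ in shape from any fixed seed. Both outcomes force excess. A child whose noise has a heavy state needs a separate short argument. The proof is in Appendix E.

**Corollary 5.3 (Minimum total entropy).** On the event of Theorem 5.2, consider any SCM with independent noises that generates $P$ and whose DAG omits some directed edge of $G$. Its total noise entropy exceeds that of the best SCM on $G$ by at least $\Lambda^{25}/\sqrt n$.

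In particular, the entropic enumeration heuristic of Compton et al. (2022), run over the Markov equivalence class of $G$, returns $G$.

### 5.1 Peeling Algorithm

> **Algorithm 1 (Sink peeling).** Set $A=V$. While $A$ is nonempty:
> 1. Choose $v\in A$ minimizing $\mathrm{Ex}(X_v|X_{A-v})$.
> 2. Output the edges $w\to v$ for $w\in B(v,A)$.
> 3. Replace $A$ by $A-v$.

On the event of Theorem 5.2, step 1 always selects a sink, so $A$ stays ancestral and the output is $G$. The algorithm uses $O(|V|^2)$ couplings and conditional independence tests. It does not need to know $\Lambda$, and no faithfulness assumption is made.

### 5.2 Exponentially Large Graphs

Two heavy noise states collide in a given row with probability $1/n$. This can give a true mechanism constant excess, and in a very large graph it will happen somewhere. We avoid the problem by counting irregular conditionals instead of averaging over them.

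**Definition 5.4 (Counting test).** Let $B=B(v,A)$. The node $v$ *passes* in $A$ if the following hold.

- (T1) The law of $X_v$ given $X_{A-v}$ depends only on $X_B$.
- (T2) Every conditional of $X_v$ given $X_B$ is $(\Lambda^6,1/(2\Lambda))$-spread.
- (T3) For every $c\in B$ and every value $b$ of $X_{B-c}$, at most $n\Lambda^{-18}$ states $y$ satisfy
$$\mathrm{MEC}(X_v|X_c,X_{B-c}=b)-H(X_v|X_c=y,X_{B-c}=b)\ge\Lambda^{26}/\sqrt n.$$

**Theorem 5.5.** Let Assumption 5.1 hold, with any number of nodes. Change step 1 of Algorithm 1 to choose the lowest-numbered node that passes. The output is $G$ with probability at least $1-|V|^2e^{-\Lambda}$.

The proof is in Appendix F. With $\Lambda=\lfloor n^{\varepsilon/120}\rfloor$, it covers entropy $(1-\varepsilon)\log n$ and $e^{\Lambda/3}$ nodes, with failure probability $e^{-\Lambda/3}$.

## 6 Limits of Identifiability

The theorem of Compton et al. (2022) cannot be extended to entropy $O(\log\log n)$ with their oracle.

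**Proposition 6.1.** There are noise laws for the graph $X\to Y$, each with entropy at most $7\log\log n$ and with $n$ states of probability at least $1/(n\log n)$, such that with probability $1-n^{-\omega(1)}$,
$$\mathrm{MEC}(X|Y)=O(1)\qquad\text{and}\qquad\mathrm{MEC}(Y|X)\ge\log\log n.$$

The MEC oracle reverses this edge, although the model satisfies Assumption 5.1. The next result shows that our support requirement is nearly optimal.

**Proposition 6.2.** Let every noise be uniform on $k\le\sqrt n/2$ states. There are two DAGs on $\lceil\log n\rceil+2$ nodes such that every procedure given $P$ errs on one of them with probability at least $\frac12-\frac1{2n}$.

These noises are $(k/2,1/2)$-spread. The models meet the entropy and degree bounds of Assumption 5.1 with $\Lambda=\lceil\log^2n\rceil$. Both propositions are proved in Appendix G.

## 7 Conclusion

A random mechanism can be run on barely more randomness than its conditional entropy, while a reversed one cannot. This identifies large graphs at noise entropy $(1-o(1))\log n$ and justifies minimizing total entropy.

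The results are asymptotic and use the exact distribution. We do not determine the sample complexity. We also do not know whether the graph remains identifiable once the noise entropy reaches $\log n$.

## A Preliminaries

We use the inequalities of Markov, Chernoff–Hoeffding, Efron–Stein and Fano. We also use the Paley–Zygmund inequality: $\Pr(Z>\theta\,\mathbb EZ)\ge(1-\theta)^2(\mathbb EZ)^2/\mathbb EZ^2$ for $Z\ge0$ and $0<\theta<1$.

An admissible law $q$ has two properties.

- **(Q1)** Its large states have total mass at least $1/\log n$. By Markov's inequality for $\log(1/q_E)$, the other states have mass at most $H(q)/\log(n/\Lambda^{119})\le1-1/\log n$.
- **(Q2)** Call a state *light* if $q_e\le1/(\Lambda^4\sqrt n)$. The light states have total mass at least $1/\Lambda$, because there are fewer than $\Lambda^4\sqrt n$ other states.

**Lemma A.1.** If $X$ is a function of $W$, then $0\le\mathrm{Top}_j(X)-\mathrm{Top}_j(W)\le H(W)-H(X)$ for all $j$.

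*Proof.* The image of $j$ states has at most $j$ states, which gives the first inequality. For the second, keep the heaviest preimage of each value of $X$, and let $\delta$ be the discarded mass. Then $\mathrm{Top}_j(W)\ge\mathrm{Top}_j(X)-\delta$. Every law $u$ satisfies $1-\max u\le\log(1/\max u)\le H(u)$. Hence $\delta\le H(W|X)=H(W)-H(X)$. ∎

**Lemma A.2.** Throw finitely many labelled balls independently and uniformly into $n$ bins, and let $C_y$ be the set of balls in bin $y$. For a real function $g$, put
$$D=\sum_y\big(g(C_y)-\mathbb Eg(C_y)\big),\qquad \nu=n\,\mathbb E\big[g(C_1)^2e^{|g(C_1)|}\big].$$

1. For $\tau\ge1$, we have $\|D\|_\tau:=(\mathbb E|D|^\tau)^{1/\tau}\le4\tau+2\sqrt{\tau\nu}$.
2. If $C_1$ has some property with probability $\pi$, then at least $n\pi/2$ bins have it, except with probability $e^{-n\pi/50}$.

*Proof.* Theorem 1.1 of Carlen, Lieb and Loss (2006) states that, for a uniform permutation $\sigma$ of $[n]$ and functions $\psi_y\ge0$,
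$$\mathbb E\prod_y\psi_y(\sigma(y))\le\prod_y\Big(\frac1n\sum_i\psi_y(i)^2\Big)^{1/2}.$$
We deduce, by induction on the number of balls, that for all $\phi_y\ge0$,
$$\mathbb E\prod_y\phi_y(C_y)\le\prod_y\big(\mathbb E\phi_y(C_y)^2\big)^{1/2}.$$
Put the last ball in the bin $y$ with $\sigma(y)=1$, and apply their inequality conditionally on the other balls. This replaces $\phi_y$ by $(\mathbb E[\phi_y^2\mid\text{other balls}])^{1/2}$. That function has the same second moment and depends only on the other balls in bin $y$, so the induction hypothesis applies.

Take $\phi_y=e^{\theta g}$ with $|\theta|\le1/2$, and use $e^z\le1+z+z^2e^{|z|}/2$. We obtain $\mathbb Ee^{\theta D}\le e^{\theta^2\nu}$.

For part 1, use $|D|^\tau\le(\tau/(e\theta))^\tau e^{\theta|D|}$ with $\theta=\min\{1/2,\sqrt{\tau/\nu}\}$. This gives $\|D\|_\tau\le2\tau/\theta$. For part 2, let $g$ be the indicator of the property, so that $\nu=en\pi$. The choice $\theta=-1/(4e)$ gives $\Pr(D\le-n\pi/2)\le e^{-n\pi/(16e)}$. ∎

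**Lemma A.3.** Let $q$ be admissible, and let $f$ be uniformly random with at most $n^\Lambda$ rows.

1. With probability at least $1-e^{-\Lambda^2}$, every row is $(\Lambda^6,1/(2\Lambda))$-spread.
2. For fixed $a\ne a'$, we have $\Pr(Q_a=Q_{a'})\le e^{-\Lambda^2}$.

*Proof.* Fix a row and a set of $\Lambda^6$ bins. The light mass landing in this set has mean at most $\Lambda^6/n\le1/(4\Lambda)$. The squared light masses sum to at most $1/(\Lambda^4\sqrt n)$. By Hoeffding's inequality, the light mass in the set exceeds $1/(2\Lambda)$ with probability at most $e^{-\Lambda^2\sqrt n/8}$. Part 1 follows from (Q2) and a union bound over at most $n^{\Lambda+\Lambda^6}$ choices.

For part 2, select $r=\lceil\sqrt n\rceil$ noise states of positive mass. Reveal row $a$, and reveal the images of all unselected states in row $a'$. Equality now requires the selected states to land in a determined set of at most $r$ bins. This has probability at most $(r/n)^r\le e^{-\Lambda^2}$. ∎

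## B Proof of Lemma 4.2

Call a noise state *giant* if $q_e>n^{-1/2}$. Let $\kappa_a$ be the total mass of the states $e$ that share their bin in row $a$ with a giant state other than $e$. There are at most $\sqrt n$ giant states, so $\mathbb E\kappa_a\le n^{-1/2}$.

Let $R_a(y)$ be the non-giant mass in bin $y$ of row $a$. Put $N_a(t)=|\{y:R_a(y)>t\}|$ and $\bar N(t)=\mathbb EN_a(t)$.

**A single bin.** Let $\zeta=\sum_eq_e\chi_e$ be the non-giant mass in one bin, where the $\chi_e$ are independent Bernoulli$(1/n)$ variables. Let $\zeta_*$ be its largest term, or $0$ if there is none. Put $\pi(t)=\Pr(\zeta_*\le t<\zeta)$. Since $\zeta\zeta_*\ge\sum_eq_e^2\chi_e$,
$$\tfrac12(\zeta^2-\zeta_*^2)\le\zeta^2-\zeta\zeta_*\le\sum_{e\ne e'}q_eq_{e'}\chi_e\chi_{e'}.$$
Taking expectations gives
$$\int_0^\infty t\,n\pi(t)\,dt\le 1/n.\tag{1}$$

**Concentration of the sorted rows.** We apply Lemma A.2 to $N_a(t)-\bar N(t)$. For $t<1/n$, take $g=\mathbf 1\{\zeta>t\}$, so that $\nu(t)\le en$.

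For $t\ge1/n$, let $K$ count the non-giant states of mass above $t$ in the bin, and take $g=\mathbf 1\{\zeta>t\}-K$. The sum of $K$ over all bins is deterministic, so $D$ is again $N_a(t)-\bar N(t)$. Moreover,
$$g=\mathbf 1\{\zeta_*\le t<\zeta\}-(K-1)_+.$$
At most $1/t$ states have mass above $t$, so $\Pr(K=i)\le(nt)^{-2}/i!$ for $i\ge2$. Therefore $\nu(t)=O(n\pi(t)+1/(nt^2))$.

By (1) and Cauchy–Schwarz, $\int_{1/n}^1\sqrt{n\pi(t)}\,dt\le\sqrt{(\ln n)/n}$. Hence
$$\int_0^1\sqrt{\nu(t)}\,dt=O(\log n/\sqrt n).$$
Take $\tau=\Lambda^2$. There are at most $e^\tau$ rows, so taking a maximum over them multiplies the $L^\tau$ bound by at most $e$. Minkowski's inequality gives
$$\Big\|\int_0^{n^{-1/2}}\max_a|N_a(t)-\bar N(t)|\,dt\Big\|_\tau=O\Big(\frac{\tau+\sqrt\tau\log n}{\sqrt n}\Big)=O\Big(\frac{\Lambda^2}{\sqrt n}\Big).$$
By Markov's inequality, the integral is at most $e$ times this bound, except with probability $e^{-\Lambda^2}$.

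For $t\ge n^{-1/2}$ we have $\bar N(t)=n\pi(t)$. By (1), its integral over this range is at most $n^{-1/2}$. So, with probability at least $1-e^{-\Lambda^2}$,
$$\rho:=\int_0^\infty\big(\bar N(t)-\min_aN_a(t)\big)\,dt=O(\Lambda^2/\sqrt n).$$

**Building the seed.** Let $\gamma_i$ be the minimum over $a$ of the $i$-th largest entry of $R_a$. Then $\sum_i\gamma_i=\int\min_aN_a(t)\,dt$, while $\int\bar N(t)\,dt$ is the total non-giant mass. The seed $W$ has three kinds of states.

- Each giant state $e$ has probability $q_e$. Row $a$ sends it to $f(a,e)$.
- Each index $i\in[n]$ has probability $\gamma_i$. Row $a$ sends it to the bin holding the $i$-th largest entry of $R_a$.
- What remains of each row is a nonnegative vector with sum $\rho$. For each row, cut $[0,\rho]$ into intervals with these lengths. The pieces of the common refinement are the *residual* states, and each row sends a piece to the bin whose interval contains it.

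This is a seed with at most $n^{\Lambda+2}$ states.

Given the output $y$ of row $a$, guess a giant state sent to $y$ if there is one. Otherwise guess the index sent to $y$. The guess differs from $W$ with probability at most $\rho+\kappa_a$. The binary entropy of $x$ is at most $x\log n+2/n$, so Fano's inequality gives
$$H(W)-H(Q_a)\le(\Lambda+3)(\rho+\kappa_a)\log n+2/n\le\Lambda^4/\sqrt n+\Lambda^2\kappa_a.\qquad∎$$

## C Proof of Lemma 4.3

**Selecting comparable balls.** There are at most $n^2/\Lambda^{119}$ balls of the kind in the hypothesis. Those lighter than $n^{-3}$ weigh at most $1/n$ in total, and the others fall into at most $3\log n$ dyadic mass ranges. So one range has total mass at least $\Lambda^{-2}/(4\log n)$.

Let $N$ be half the number of balls in this range, rounded down. Call the $N$ heaviest *anchors* and the next $N$ *movable*. Let $s$ be the least mass of an anchor, and put $\lambda=N/n$. Movable balls have mass in $[s/2,s]$, and the whole range weighs at most $6Ns$. Since $s\le\Lambda^{-6}$,
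$$Ns\ge\Lambda^{-3},\qquad N\ge\Lambda^3,\qquad\lambda\le n/\Lambda^{119}.\tag{2}$$
Write $M$ for one column. Each ball lies in it independently with probability $1/n$, and $\mathbb E|M|=1/n$.

**The sparse case, $\lambda\le\Lambda^{-8}$.** Here $s\ge\Lambda^5/n$. For a given anchor, with probability at least $1/(2n)$ it lies in $M$ and the other balls in $M$ weigh at most $2/n$. These events are disjoint for different anchors, because $s>2/n$. On each of them, $\mathrm{amb}(M)\le2/(ns)\le\Lambda^{-4}$.

By Lemma A.2, there are at least $N/4$ such columns, except with probability $e^{-N/100}\le e^{-\Lambda^2}$. They weigh at least $Ns/4\ge\Lambda^{-4}$, so (a) holds.

**The dense case, $\lambda>\Lambda^{-8}$.** Put $\beta=\min\{\lambda,1\}$, $j=\lceil\lambda/4\rceil$ and $F_t=\mathrm{Top}_j(M)-t|M|$. We claim that for each $t\in[0,1]$,
$$\Pr\big(|F_t|\ge2\Lambda^{44}n^{-3/2}\big)\ge2\Lambda^{-17}.\tag{3}$$
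This implies (b). To see this, apply Lemma A.2 at each multiple of $n^{-2}$ in $[0,1]$, and use $|F_t-F_{t'}|\le|t-t'|$. The failure probability is at most $(n^2+1)e^{-n\Lambda^{-17}/25}\le e^{-\Lambda^2}$.

To prove (3), let $J$ count the states $x$ that have an anchor in $M$. Each $x$ has at most $n$ anchors, so $\mathbb EJ\ge\lambda/2$. As $J$ is a sum of independent indicators, Paley–Zygmund shows that the event $\mathcal G=\{J\ge j\}$ has probability at least $\beta/12$. On $\mathcal G$,
$$\mathrm{Top}_j(M)\ge js\ge\Lambda^{-3}/(4n).$$

**Small $t$.** Suppose $t\le\Lambda^{-12}$. With probability at least $\beta/24$, the event $\mathcal G$ holds and $|M|\le24/(\beta n)$. Then $F_t\ge(\Lambda^{-3}/4-24\Lambda^{-4})/n\ge\Lambda^{-4}/n$. Since $\sqrt n\ge\Lambda^{60}$, this proves (3).

**Large $t$: the column sum moves.** Suppose $t>\Lambda^{-12}$. Obtain $M'$ from $M$ by resampling the movable balls, and put
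$$D_1=|M|-|M'|,\qquad D_2=\mathrm{Top}_j(M)-\mathrm{Top}_j(M').$$
The variable $D_1$ is a sum of independent symmetric terms bounded by $s$. Its variance $\sigma^2$ is at least $\lambda s^2/4$, and $\mathbb ED_1^4\le3\sigma^4+s^2\sigma^2$. Paley–Zygmund applied to $D_1^2$ gives
$$\Pr\big(|D_1|\ge s\sqrt\lambda/4\big)\ge\frac{9/16}{3+4/\lambda}\ge\frac\beta{13}.$$
This event is independent of $\mathcal G$.

**Large $t$: the top entries barely move.** For a movable ball $b=(x,e)$, let $r_b$ be the value of $M(x)$ without $b$. Let $\Delta_b\in[0,s]$ be the increase in $\mathrm{Top}_j$ caused by inserting $b$.

We claim that $\Delta_b\le r_b$ on $\mathcal G$. This is clear if $r_b\ge s$, so suppose $r_b<s$. Take a heaviest set of $j$ entries after the insertion. If it omits $x$, then $\Delta_b=0$. If it contains $x$, it omits some state with an anchor in $M$. Replacing $x$ by that state loses at most $(r_b+s)-s=r_b$, and the new set does not involve $b$. This proves the claim.

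Since $e$ is large, $\mathbb Er_b\le p_x/n\le s/(nq_e)\le s\Lambda^{-119}$. The Efron–Stein inequality, applied conditionally on the non-movable balls, gives
$$\mathbb E[D_2^2\mathbf 1_{\mathcal G}]\le\frac2n\sum_b\mathbb E[\Delta_b^2\mathbf 1_{\mathcal G}]\le\frac2n\sum_bs\,\mathbb Er_b\le2\lambda s^2\Lambda^{-119}.$$
Therefore $\Pr(\mathcal G,\ |D_2|>ts\sqrt\lambda/8)\le128\Lambda^{-95}\le\beta^2/312$.

**Combining the two.** With probability at least $\beta^2/156-\beta^2/312$, we have $|D_2-tD_1|\ge ts\sqrt\lambda/8$. The variable $D_2-tD_1$ is the difference of two copies of $F_t$, so
$$\Pr\big(|F_t|\ge ts\sqrt\lambda/16\big)\ge\beta^2/624\ge2\Lambda^{-17}.$$
By (2), $s\sqrt\lambda=Ns/(n\sqrt\lambda)\ge\Lambda^{56.5}n^{-3/2}$. Together with $t>\Lambda^{-12}$, this proves (3). ∎

## D Proof of Lemma 4.4

By Lemma A.2, it suffices to show that one column $M$ has the required ambiguity with probability at least $50\Lambda^3/n$. Label the states so that $p_0\ge p_1\ge\dots\ge p_{n-1}$, and note that $p_0=1-r$. We have $M(x)=p_x\xi_x$, where the $\xi_x$ are i.i.d., lie in $[0,1]$ and have mean $1/n$.

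**A likely range.** Let $S$ be the average of any fixed number $g\ge1$ of the $\xi_x$. By (Q2), the contribution of the light noise states to $S$ has mean $\mu\ge1/(n\Lambda)$ and variance at most $\mu/(\Lambda^4\sqrt n)$. Put $h_0=1/(2n\Lambda)$. Paley–Zygmund gives $\Pr(S\ge h_0)\ge\Lambda^3/(8\sqrt n)$.

At most $2\log n$ dyadic intervals cover $[h_0,1]$. So there is an interval $I=[h,2h)$, with $h\ge h_0$, such that
$$\Pr(S\in I)\ge\frac{\Pr(S\ge h_0)}{2\log n}\ge\pi_0:=\frac{\Lambda^3}{16\sqrt n\log n}.\tag{4}$$
Note that $1/n\le2\Lambda h$.

**Case 1: $p_1\ge(1-\eta)r$.** Then $p_0\ge1/3$. Take $g=1$. With probability at least $\pi_0^2/4\ge50\Lambda^3/n$, we have
$$\xi_0,\xi_1\in I,\qquad \xi_0\le\xi_1,\qquad \sum_{x\ge2}M(x)\le2/n.$$
If $M(0)$ is a largest entry, then $\mathrm{amb}(M)\ge p_1/(p_0+p_1)\ge(1-\eta)r$. Otherwise the largest entry is at most $\max\{2h,2/n\}\le4\Lambda h$, while $M(0)\ge h/3$. Then $\mathrm{amb}(M)\ge1/(12\Lambda+1)\ge2\Lambda^{-3}$.

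**Case 2: $\sum_{x\ge2}p_x>\eta r$.** This sum is at most $2\sum_{\ell\ge1}p_{2\ell}$. Hence some $\ell\ge1$ satisfies $\ell p_{2\ell}\ge\eta r/(2\log n)$.

Choose two disjoint groups of $g=\lceil\ell/2\rceil$ states in $\{\ell,\dots,2\ell\}$. Their states satisfy $p_{2\ell}\le p_x\le r/\ell$. Let $\mathcal C$ be the event that the average of $\xi_x$ over each group lies in $I$. Then $\Pr(\mathcal C)\ge\pi_0^2$.

Put $\eta'=\eta/(8\log n)$, and choose $\alpha$ with $\Pr(\xi_0<\alpha)\le\eta'\le\Pr(\xi_0\le\alpha)$. Suppose $x$ belongs to a group with average $S$. Since $\Pr(S\ge h_0\mid\xi_x)$ is nondecreasing in $\xi_x$,
$$\Pr(\xi_x<\alpha,\ S\in I)\le\Pr(\xi_x<\alpha,\ S\ge h_0)\le\eta'\Pr(S\ge h_0).$$
By (4), $\Pr(\xi_x<\alpha\mid\mathcal C)\le\eta/4$. For states outside the groups, the same bound holds by independence.

Given $\mathcal C$, two applications of Markov's inequality show that, with probability at least $1/2$,
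$$\sum_{x\ge1}p_x\mathbf 1\{\xi_x<\alpha\}\le\eta r\qquad\text{and}\qquad\sum_{x\ge1\text{ outside the groups}}M(x)\le4r/n.$$
Independently, $\xi_0\le\alpha$ with probability at least $\eta'$. All these events hold together with probability at least
$$\frac{\pi_0^2\eta'}2=\frac{\Lambda^5}{8192\,n\log^3n}\ge\frac{50\Lambda^3}n.$$

Assume that they hold. The column is then nonzero. If $M(0)$ is a largest entry, the other entries sum to at least $(1-\eta)r\alpha\ge(1-\eta)r\xi_0$. So
$$\mathrm{amb}(M)\ge\frac{(1-\eta)r}{p_0+(1-\eta)r}\ge(1-\eta)r.$$
Otherwise the largest entry is at most $\max\{4r/n,\,2hgr/\ell\}\le8\Lambda rh$. One of the groups omits this entry and weighs at least $p_{2\ell}gh\ge rh/(8\Lambda\log n)$. So $\mathrm{amb}(M)\ge1/(64\Lambda^2\log n+1)\ge2\Lambda^{-3}$. ∎

## E Proofs of Theorem 5.2 and Corollary 5.3

Fix a topological order of $G$. The first two lemmas use Assumption 5.1 but place no bound on $|V|$.

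**Lemma E.1.** Fix an ancestral set $A$ and $v\in A$. With probability at least $1-2e^{-\Lambda^2}$, some conditional of $X_v$ given $X_{A-v}$ has ambiguity at least $\Lambda^{-3}$.

*Proof.* Reveal the functions of $A$ in order. As we go, assign a value of positive conditional probability to each node other than $v$. Nodes before $v$ may receive any such values. The conditional law $p$ of $X_v$ is then a row of $f_v$. By Lemma A.3, $\mathrm{amb}(p)\ge1/(2\Lambda)$, except with probability $e^{-\Lambda^2}$.

Assigning a value to a later node that is not a child of $v$ leaves $p$ unchanged. At a child, the other parents are already fixed, and its function is still uniformly random. Lemma 4.4 therefore supplies a value for the child, and we replace $p$ by the corresponding normalized column.

After at most $\Lambda$ children, the ambiguity is at least $(1-\eta)^\Lambda\cdot2\Lambda^{-3}\ge\Lambda^{-3}$. The failure probability is at most $e^{-\Lambda^2}+\Lambda e^{-\Lambda^3}$. ∎

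**Lemma E.2.** Fix an ancestral set $A$ and a sink $v$ of $A$. With probability at least $1-3\Lambda e^{-\Lambda^2}$, the set $B(v,A)$ is the parent set of $v$.

*Proof.* A non-parent never lies in $B(v,A)$. For a parent $w$, apply Lemma E.1 to $w$ and the ancestral set $A-v$. It gives a value of $X_{A-v-w}$ that is compatible with two different values of $X_w$. These values are chosen without looking at $f_v$. By Lemma A.3, the two corresponding rows of $f_v$ differ, except with probability $e^{-\Lambda^2}$. If they differ, then $w\in B(v,A)$. Take a union bound over the parents. ∎

**Reduction to a pair.** Let $v$ be a non-sink of an ancestral set $A$, and let $c$ be its last child in $A$. Let $U$ consist of the variables of $A$ that precede $c$, other than $X_v$. No factor of $P(X_A)$ belonging to a node after $c$ involves $X_v$. Therefore
$$P(X_v\mid X_{A-v})=P(X_v\mid U,X_c).\tag{5}$$
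Fix all functions other than $f_c$, and fix a value $u$ of $U$. Given $U=u$, the variables $(X_v,X_c)$ form a pair as in Section 4, with $p=P(X_v|U=u)$ and a uniformly random function.

**Proof of part 1.** Apply Lemma 4.2 at every node. Except with probability $\Lambda e^{-\Lambda^2}$,
$$\sum_v\mathrm{Ex}(X_v|\mathrm{Pa}_v)\le\frac{\Lambda^5}{\sqrt n}+\Lambda^2\sum_v\sum_aP(\mathrm{Pa}_v=a)\,\kappa_{v,a}.$$
The law of $\mathrm{Pa}_v$ does not depend on $f_v$, so the last term has mean at most $\Lambda^3/\sqrt n$. It exceeds $\Lambda^{24}/\sqrt n$ with probability at most $\Lambda^{-21}$.

**Proof of part 2.** Fix $A$, $v$ and $c$ as in the reduction. Let $Z=X_{A-v}$, and let $W$ be an optimal seed for $X_v$ given $Z$. Put $d(z)=H(W)-H(X_v|Z=z)\ge0$. The mean of $d(Z)$ under $P$ is $\mathrm{Ex}(X_v|Z)$.

On the event of Lemma E.1, Lemma A.1 gives $\mathrm{Top}_1(W)\le1-\Lambda^{-3}$. A second use of Lemma A.1 gives
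$$d(z)\ge\Lambda^{-3}-\mathrm{amb}(X_v|Z=z)\quad\text{for all }z.\tag{6}$$

*Case 1: every state of $E_c$ has mass at most $\Lambda^{-6}$.* By (Q1), Lemma 4.3 applies for every $u$. By Markov's inequality, its conclusion holds for a set of values $u$ of total probability at least $1/2$, except with probability $2e^{-\Lambda^2}$.

Fix such a $u$. If (a) holds, then by (5) and (6) the mean of $d(Z)$ given $U=u$ is at least $\Lambda^{-4}(\Lambda^{-3}-\Lambda^{-4})\ge\Lambda^{-8}$. If (b) holds, take $t=\mathrm{Top}_j(W)$. By (5) and Lemma A.1, this mean is at least
$$\sum_y\big|\mathrm{Top}_j(M_y)-t|M_y|\big|\ge\Lambda^{27}/\sqrt n.$$
Averaging over $u$ and using $\sqrt n\ge\Lambda^{60}$ gives $\mathrm{Ex}(X_v|Z)\ge\Lambda^{26}/\sqrt n$.

*Case 2: the heaviest state $e_*$ of $E_c$ has mass above $\Lambda^{-6}$.* Given $Z$, call $x$ a *candidate* if both of the following hold:

- $x=f_v(\mathrm{Pa}_v,e)$ for some large state $e$ of $E_v$;
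- $f_c$ returns the observed $X_c$ when $X_v$ is set to $x$, the noise is set to $e_*$, and the other parents keep their observed values.

Let $\epsilon_{vc}$ be the $P$-probability that some candidate differs from $X_v$. It depends on the edge $v\to c$ but not on $A$.

Fix all noise values and all functions other than $f_c$. At most $n/\Lambda^{119}$ states meet the first condition. Each of them other than $X_v$ meets the second with probability $1/n$, because it refers to a different entry of $f_c$ from the one that produces $X_c$. Hence $\mathbb E\epsilon_{vc}\le\Lambda^{-119}$. Except with probability $\Lambda^{-105}$, we have $\epsilon_{vc}\le\Lambda^{-12}$ on all of the at most $\Lambda^2$ edges of this kind.

Let $\mathcal D$ be the event that a candidate exists. It is determined by $Z$. It occurs whenever $E_v$ is large and $E_c=e_*$, so $P(\mathcal D)\ge\Lambda^{-7}$ by (Q1). Ambiguity is the error probability of the best guess of $X_v$, and on $\mathcal D$ we may guess a candidate. So $\sum_{z\in\mathcal D}P(z)\,\mathrm{amb}(X_v|Z=z)\le\epsilon_{vc}$. By (6),
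$$\mathrm{Ex}(X_v|Z)\ge\Lambda^{-3}P(\mathcal D)-\epsilon_{vc}\ge\Lambda^{-10}-\Lambda^{-12}\ge\Lambda^{26}/\sqrt n.$$

**Conclusion.** Part 3 is Lemma E.2. There are at most $\Lambda2^\Lambda$ pairs $(v,A)$, so the total failure probability is at most
$$\Lambda^{-21}+\Lambda^{-105}+O\big(\Lambda^22^\Lambda e^{-\Lambda^2}\big)\le\Lambda^{-20}.\qquad∎$$

**Proof of Corollary 5.3.** Independent optimal seeds give an SCM on $G$ with total entropy
$$H(X_V)+\sum_v\mathrm{Ex}(X_v|\mathrm{Pa}_v)\le H(X_V)+\Lambda^{25}/\sqrt n.$$
Take a competing SCM whose DAG omits the edge $w\to w'$ of $G$. Fix a topological order of that DAG, and let $A_v$ consist of $v$ and its predecessors in this order. The noise at $v$ is a seed for $X_v$ given $X_{A_v-v}$. By the chain rule, the total entropy of this SCM is at least
$$H(X_V)+\sum_v\mathrm{Ex}(X_v|X_{A_v-v}).$$

The order is not topological for $G$. Otherwise $w'$ would be a sink of the ancestral set $A_{w'}$, and the missing edge would give $w\notin B(w',A_{w'})$, contrary to part 3.

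So there is a last node $v$ in the order that has a $G$-child among its predecessors. No later node has a $G$-child in $A_v$, so $A_v$ is ancestral in $G$. By part 2, the term for $v$ is at least $\Lambda^{26}/\sqrt n\ge2\Lambda^{25}/\sqrt n$. The other terms are nonnegative. ∎

## F Proof of Theorem 5.5

Call the test *correct* on $(v,A)$ if $v$ passes exactly when it is a sink of $A$. While all tests are correct, the sets $A$ visited are ancestral and are determined by $G$. So only $|V|^2$ fixed pairs matter. It suffices to show that for each pair, except with probability $e^{-\Lambda}$, the test is correct and a sink receives its true parents.

**Sinks pass.** On the events of Lemmas E.2 and A.3, the set $B$ is the parent set, and (T1) and (T2) hold. A seed for all rows is a seed for any subfamily. So on the event of Lemma 4.2, a row $a$ counted in (T3) has $\kappa_a\ge\Lambda^{23}/\sqrt n$.

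Rows have this property independently, each with probability at most $\Lambda^{-23}$. For fixed $c$ and $b$, more than $n\Lambda^{-18}$ of the $n$ rows have it with probability at most $2^{-n\Lambda^{-18}}$. There are at most $\Lambda n^\Lambda$ pairs $(c,b)$. The total failure probability is $O(\Lambda e^{-\Lambda^2})\le e^{-\Lambda}$.

**Non-sinks fail.** Use the reduction of Appendix E, with a value $u$ chosen without looking at $f_c$. By (5), every node of $B$ is either $c$ or a node of $U$. If (T1) fails, we are done. Otherwise each normalized column $M_y/|M_y|$ is a conditional of $X_v$ given $X_B$.

The law $p$ is a mixture of the normalized columns. If it is not $(\Lambda^6,1/(2\Lambda))$-spread, then one of them is not either, and (T2) fails.

If $p$ is spread, its states of mass at most $\Lambda^{-6}$ weigh at least $1/(2\Lambda)$. By (Q1), the hypothesis of Lemma 4.3 holds. Except with probability $e^{-\Lambda^2}$, we obtain (a) or (b). Under (a), condition (T2) fails.

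Under (b), we must have $c\in B$. Otherwise all normalized columns equal $p$, which contradicts (b) at $t=\mathrm{Top}_j(p)$. Let $b$ be the restriction of $u$ to $B-c$. Let $W$ attain $\mathrm{MEC}(X_v|X_c,X_{B-c}=b)$, and apply (b) with $t=\mathrm{Top}_j(W)$.

Fewer than $n\Lambda^{-18}$ columns have $|M_y|>\Lambda^{18}/n$. After discarding them, more than $n\Lambda^{-18}$ columns remain with
$$\big|\mathrm{Top}_j(M_y/|M_y|)-\mathrm{Top}_j(W)\big|\ge\Lambda^{26}/\sqrt n.$$
By Lemma A.1, condition (T3) fails. ∎

## G Counterexamples

**Proof of Proposition 6.1.** Put $\ell=\log n$, $\epsilon=(\log\ell)/\ell$ and $k=\lceil\ell^3\rceil$.

- The noise of $X$ has one state of mass $1-1/\ell$ and $n$ states of mass $1/(n\ell)$. Its entropy is at most $2$.
- The noise of $Y$ consists of three uniform blocks, of sizes $k$, $n$ and $n^2$ and total masses $1-2\epsilon$, $\epsilon$ and $\epsilon$. Its entropy is at most $6\log\ell+O(1)$.

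Both laws meet the support condition. Let $x_0$ be the image of the heavy state in the noise of $X$. When at most $n$ balls are thrown into $n$ bins, no bin receives more than $\ell$ of them, with probability $1-n^{-\omega(1)}$. We may therefore assume that $p_x\le1/n$ for all $x\ne x_0$. Applying the same fact to the first block gives
$$\mathrm{MEC}(Y|X)\ge H(Y|X=x_0)\ge(1-2\epsilon)\log(k/\ell)\ge\log\ell.$$

By Chernoff bounds, with probability $1-n^{-\omega(1)}$ every column has the following properties.

- The entry at $x_0$ is at least $\epsilon/(4n)$, since it receives at least $n/2$ balls from the third block.
- The first-block balls with $x\ne x_0$ number at most $2k$ and weigh at most $2/(n\ell)$. Their mean number is at most $k$, their mean total mass is at most $1/(n\ell)$, and each weighs at most $1/(nk)$.
- The remaining balls with $x\ne x_0$ weigh at most $4\epsilon/(n\ell)$. Their mean total mass is at most half of this, and each weighs at most $\epsilon/n^2$.

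So every conditional of $X$ given $Y$ is a mixture of three laws: one on at most $2k+1$ states with weight $8/\log\ell$, one on $[n]$ with weight $16/\ell$, and the point mass at $x_0$. Here the first two components are padded with mass at $x_0$ to make their weights exact.

Li (2021, Theorem 8) shows that the laws majorizing a given law $u$ have a seed of entropy at most $H(u)+2$. In particular, the laws on at most $K$ states have a seed of entropy at most $\log K+2$. Choosing the component first and then its seed gives
$$\mathrm{MEC}(X|Y)\le\log3+\frac{8(\log(2k+1)+2)}{\log\ell}+\frac{16(\ell+2)}{\ell}=O(1).\qquad∎$$

**Proof of Proposition 6.2.** Let $d=\lceil\log n\rceil$. Let $G_0$ have the edges $X\to Y_i\to T$ for $i\in[d]$, and let $G_1$ also have the edge $X\to T$. Use the same functions for $X,Y_1,\dots,Y_d$ in both models.

For two distinct values of $X$, the corresponding rows of $Y_i$ have intersecting supports with probability at most $k^2/n\le1/4$. These events are independent over $i$. The variable $X$ takes at most $k$ values. So, except with probability $k^24^{-d}\le1/n$, there is a function $\phi$ with $X=\phi(Y_1,\dots,Y_d)$ almost surely. Define $\phi$ arbitrarily wherever this leaves it unspecified.

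Given the uniformly random function $f_T$ of $G_1$, set $f'_T(y,e)=f_T(\phi(y),y,e)$. This is a uniformly random function for $G_0$, independent of the other functions. Under this coupling, the two models have the same distribution $P$ with probability at least $1-1/n$. The two error probabilities of any procedure therefore sum to at least $1-1/n$. ∎
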